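# A Square-Root Law for Off-Policy Hypervolume Recovery under Bounded Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A-posteriori multi-objective optimization summarizes a policy class by a finite set of policies. With $m$ objectives, recovering the hypervolume of the class up to $\varepsilon$ can take $(m/\varepsilon)^{\Theta(m)}$ policies. We show that coverage by a logging policy changes the exponent. If all policies are within KL divergence $D \in [1,m]$ of the logging policy, the worst-case number is $(m/\varepsilon)^{\Theta(\sqrt{mD})}$, for large $m$ and $e^{-\sqrt{mD}} \le \varepsilon \le 1/8$. For relative error, the exponent is $\Theta((m^2D/\gamma)^{1/3})$, provided that all policy values are at least $\gamma \le 1/2$ and $D \le \gamma m/2$. A pessimistic algorithm attains the additive bound from logged data, up to estimation error. We also study a designer with $m$ hidden, independent, uniform requirements. For convex classes with concave lower confidence bounds, $O(\sqrt{mD}\log m)$ disclosed requirements suffice to satisfy all $m$, with a success probability that is optimal up to $O(\varepsilon)$ and estimation error. In the worst case, $\Omega(\sqrt{mD})$ disclosures are necessary.

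## 1 Introduction

In *a-posteriori multi-objective optimization (MOO)*, an algorithm prepares a set of solutions and a designer picks one afterwards. The set is commonly scored by its *hypervolume*, the volume of the region that it dominates. The main obstacle is the number of objectives $m$. For fixed $m$, the hypervolume missed by the best $K$ solutions can decay as slowly as $K^{-1/(m-1)}$ (Zhang, 2024).

Alizadeh et al. (2024) brought this approach to *off-policy* learning, where policy values are estimated from logs. They ask for $K$ policies whose hypervolume is close to that of the entire class. Their theory shows that pessimism competes with the best $K$ policies, if the logging policy covers them. It leaves open how large $K$ must be to compete with the class, and its error term grows linearly in $K$.

As an example, take a recommender system that is monitored by hundreds of guardrail metrics. Its designer cannot state an acceptable level for each of them in advance, but recognizes a violation when shown one. We can prepare many policies, or revise one policy after each complaint. In general, the first option needs exponentially many policies in $m$, and the second needs $\Omega(m)$ complaints. However, only policies that are close to the logging policy can be certified from its logs. We show that this statistical restriction reduces both costs.

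Let $D \in [1,m]$ bound the KL divergence of the policies from the logging policy, and let

$$k = \sqrt{mD}, \qquad k_\gamma = (m^2 D/\gamma)^{1/3}.$$

We make four contributions. In this summary, $e^{-k} \le \varepsilon \le 1/8$.

First, any such class contains $(m/\varepsilon)^{O(k)}$ policies that recover its hypervolume up to $\varepsilon$. If all values are at least $\gamma \ge D/m$, then $(m/\varepsilon)^{O(k_\gamma)}$ policies recover a $1-\varepsilon$ fraction of it (Theorem 1). This needs no convexity, smoothness, or low-rank structure.

Second, we attain the additive bound from logged data, up to estimation error, by solving randomly constrained single-policy problems (Theorem 2).

Third, for convex classes with concave lower confidence bounds, we give a revision procedure that needs $O(k\log m)$ complaints when the requirements are independent and uniform (Theorem 3).

Finally, we prove lower bounds for large $m$ (Theorem 4). They match the exponent $k$, match $k_\gamma$ when $2D/m \le \gamma \le 1/2$, and match the number of complaints up to $\log m$.

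## 2 Setting

### 2.1 Multi-Objective Policy Optimization

We use the model of Alizadeh et al. (2024). We write $[n] = \{1,\dots,n\}$ and compare vectors entry-wise. The letter $C$ denotes an absolute constant that may change between appearances.

There are contexts $x_1,\dots,x_n$, a finite action set $\mathcal A$, and mean rewards $r(x,a) \in [0,1]^m$. The *value* of a policy $\pi$ in a class $\Pi$ is

$$V(\pi) = \frac1n \sum_{t=1}^n \sum_{a \in \mathcal A} \pi(a \mid x_t)\, r(x_t,a).$$

For $f : \Pi \to [0,1]^m$ and $S \subseteq \Pi$, the *hypervolume* $\mathrm{vol}(S,f)$ is the Lebesgue measure of the union of the boxes $[0,f(\pi)]$ over $\pi \in S$. The volume of one box is

$$b_f(\pi) = \prod_{i=1}^m f_i(\pi).$$

If a designer has uniformly random requirements $y \in [0,1]^m$, then $\mathrm{vol}(S,V)$ is the probability that some policy in $S$ meets all of them.

The hypervolume of an infinite set is the supremum over its finite subsets. To see this, keep one box for each rational point of the union. For every $\rho<1$, these countably many boxes cover the union scaled by $\rho$, up to a null set.

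### 2.2 Coverage

Let $\pi_0$ be the *logging policy*.

**Definition 1.** Let $D \ge 1$. A class is *$D$-covered* if each of its policies $\pi$ satisfies

$$\frac1n \sum_{t=1}^n \mathrm{KL}\big(\pi(\cdot \mid x_t) \,\|\, \pi_0(\cdot \mid x_t)\big) \le D.$$

Alizadeh et al. (2024) measure coverage by

$$M_\pi^2 = \sum_{t=1}^n M_{t,\pi}^2, \qquad M_{t,\pi} = \max_a \frac{\pi(a \mid x_t)}{\pi_0(a \mid x_t)}.$$

By Jensen's inequality, the divergence in Definition 1 is at most $\log(M_\pi/\sqrt n)$. Thus $D$ is only logarithmic in the propensity ratios. Under uniform logging, every class is $\max\{1,\log|\mathcal A|\}$-covered.

## 3 Off-Policy Estimation

The log contains independent interactions $(x_t,A_t,Y_t)$, where $A_t \sim \pi_0(\cdot \mid x_t)$ and $Y_t \in [0,1]^m$ has mean $r(x_t,A_t)$. Our results apply to any estimates $\hat V_i$ and widths $c_i$ such that

$$|\hat V_i(\pi) - V_i(\pi)| \le c_i(\pi) \quad \text{for all } i \in [m],\ \pi \in \Pi. \tag{1}$$

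The *pessimistic estimate* is $L_i(\pi) = \max\{0, \hat V_i(\pi) - c_i(\pi)\}$. Under (1), we have $V_i - 2c_i \le L_i \le V_i$. The *estimation error* of a subclass $\Pi' \subseteq \Pi$ is

$$\Delta(\Pi') = \sum_{i=1}^m \sup_{\pi \in \Pi'} c_i(\pi).$$

For instance, let $\Pi$ be finite, let all $M_\pi$ be finite, and take the inverse propensity score (IPS) estimator

$$\hat V(\pi) = \frac1n \sum_{t=1}^n \frac{\pi(A_t \mid x_t)}{\pi_0(A_t \mid x_t)}\, Y_t.$$

The entries of its $t$-th summand lie in $[0,M_{t,\pi}]$. By Hoeffding's inequality and a union bound, (1) holds with probability at least $1-\delta$ for

$$c_i(\pi) = \frac{M_\pi}{n}\sqrt{\tfrac12\log(2m|\Pi|/\delta)}. \tag{2}$$

Condition (1) extends to mixtures of these policies by averaging the estimates and widths. Then $\hat V_i - c_i$ is linear in the mixture weights.

## 4 Analysis

The analysis has two steps. Section 4.1 shows that, under coverage, all policies with very small boxes can be discarded at once. Section 4.2 shows that any family of large boxes can be compressed. We combine the steps in Section 4.3 and discuss the result in Section 4.4. Omitted proofs are in Appendix A.

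### 4.1 Small Boxes

We compare a class with a single policy by describing each policy through $s$ imaginary samples of its rewards.

An *$s$-average with mean $v$* is the average of $s$ i.i.d. random variables in $[0,1]$ with mean $v$. A *kernel* is a positive measurable function $g(y,u)$ such that $\int_0^1 g(y,u)\,dy \le 1$ for all $u \in [0,1]$. We call a function $F$ *$s$-admissible* if some kernel satisfies

$$\mathbb E \log g(y,\bar V) \ge -\log F(v)$$

for all $0<y\le v\le 1$ and all $s$-averages $\bar V$ with mean $v$.

**Lemma 1.** If $\Pi$ is $D$-covered and $F$ is $s$-admissible, then

$$\mathrm{vol}(\Pi,V) \le e^{sD} \sup_{\pi \in \Pi} \prod_{i=1}^m F(V_i(\pi)).$$

**Lemma 2.** There are absolute constants $C_1,C_2$ such that, for every integer $s \ge 1$, the following functions are $s$-admissible:

$$F_1(v) = v + C_1\sqrt{\frac{v(1-v)}{s}} + \frac{C_1}{s}, \qquad F_2(v) = v^{1/12} e^{C_2/s}.$$

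The function $F_1$ has the form of a Bernstein upper confidence bound. So the hypervolume of a whole class is at most $e^{sD}$ times the optimistic volume of one policy. Since $F_1$ contains no $\log m$ from a union bound over the objectives, the resulting exponents are sharp.

**Lemma 3.** Let $\Pi$ be $D$-covered, $\tau \in (0,1]$, and $\Pi_{<\tau} = \{\pi \in \Pi : b_V(\pi)<\tau\}$.

(a) We have $\mathrm{vol}(\Pi_{<\tau},V) \le \tau^{1/12}e^{Ck}$.

(b) If all values $V_i(\pi)$ are at least $\gamma$ and $D \le \gamma m$, then $\mathrm{vol}(\Pi_{<\tau},V) \le \tau e^{Ck_\gamma}$.

*Proof.* (a) For $D \le m$, apply Lemma 1 to $\Pi_{<\tau}$ with $F_2$ and $s = \lceil k/D \rceil$. Then $sD \le 2k$ and $m/s \le k$. For $D>m$, Markov's inequality for $\prod_i y_i^{-1/2}$ gives the stronger bound $2^m\sqrt\tau$.

(b) Use $F_1$ and $s = \lceil k_\gamma/D \rceil$. Since $\gamma s \ge (\gamma m/D)^{2/3} \ge 1$, we have $F_1(v) \le v\exp(2C_1/\sqrt{\gamma s})$ for $v \ge \gamma$. Finally, $sD \le 2k_\gamma$ and $m/\sqrt{\gamma s} \le k_\gamma$. ∎

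### 4.2 Large Boxes

This step does not use coverage. Let $f : \Pi \to [0,1]^m$ have a compact range, and keep one policy for each value vector. Rank the policies by $b_f$, breaking ties lexicographically in $f$. For $\varepsilon \in (0,1/2]$, let

$$\rho = 1 - \frac{\varepsilon}{m}, \qquad \kappa = \frac{\log(1+\rho)}{\log(m/\varepsilon)}.$$

Note that $0.4/\log(m/\varepsilon) \le \kappa<1$. Let $P_\rho$ be the law of $N \in \mathbb Z_{\ge0}^m$ with independent entries and $P_\rho(N_i \ge j) = \rho^j$.

**Algorithm `RandomTargets`.** Repeat the following $K$ times and return the set $\hat S$ of all responses.

1. Draw $N \sim P_\rho$ and form the *target* $z = (\rho^{N_i})_{i \in [m]}$. This is a uniform point of the cube rounded up to powers of $\rho$.
2. The *response* is the highest-ranked policy with $f(\pi) \ge z$, if one exists.

There can be a huge number of possible responses. We show that most of the probability falls on few of them. The reason is that making the targets more demanding increases the probability of a rare response with a large box, while the total probability stays bounded.

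**Lemma 4.** If $E \subseteq \mathbb Z_{\ge0}^m$ is closed downward, then $P_{\rho^2}(E) \ge P_\rho(E)^{1-\kappa}$.

**Lemma 5.** Let $\tau \in (0,1]$, $\Pi_{\ge\tau} = \{\pi : b_f(\pi) \ge \tau\}$, and $W = \mathrm{vol}(\Pi,f)$. Then

$$\mathbb E\,\mathrm{vol}(\hat S,f) \ge (1-\varepsilon)\,\mathrm{vol}(\Pi_{\ge\tau},f) - 4\tau^{-2}K^{-\kappa}.$$

If $\tau \le W$ and the targets are conditioned on having a response, the subtracted term can be replaced by $4W(W/\tau)^2K^{-\kappa}$.

### 4.3 Hypervolume Recovery

**Theorem 1.** Let $\Pi$ be $D$-covered and $\varepsilon \in (0,1/2]$.

(a) There is $S \subseteq \Pi$ such that

$$|S| \le (m/\varepsilon)^{C(k+\log(1/\varepsilon))}, \qquad \mathrm{vol}(S,V) \ge \mathrm{vol}(\Pi,V) - \varepsilon.$$

(b) If all values $V_i(\pi)$ are at least $\gamma$ and $D \le \gamma m$, there is $S \subseteq \Pi$ such that

$$|S| \le (m/\varepsilon)^{C(k_\gamma+\log(1/\varepsilon))}, \qquad \mathrm{vol}(S,V) \ge (1-\varepsilon)\,\mathrm{vol}(\Pi,V).$$

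*Proof.* By losing a factor of $1-\varepsilon$, we may assume that $\Pi$ is finite. Let $W = \mathrm{vol}(\Pi,V)$.

For (a), take $\tau = (\varepsilon e^{-Ck})^{12}$. Lemma 3(a) gives $\mathrm{vol}(\Pi_{\ge\tau},V) \ge W-\varepsilon$. With $K = \lceil (4/(\varepsilon\tau^2))^{1/\kappa} \rceil$, Lemma 5 gives $\mathbb E\,\mathrm{vol}(\hat S,V) \ge W-3\varepsilon$.

For (b), take $\tau = \varepsilon We^{-Ck_\gamma}$. Lemma 3(b) gives $\mathrm{vol}(\Pi_{\ge\tau},V) \ge (1-\varepsilon)W$. With $K = \lceil (4W^2/(\varepsilon\tau^2))^{1/\kappa} \rceil$, the conditional form of Lemma 5 gives $\mathbb E\,\mathrm{vol}(\hat S,V) \ge (1-3\varepsilon)W$.

In both cases, some outcome is at least as good as the expectation. The size bounds follow from $1/\kappa \le 2.5\log(m/\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/4$ changes only $C$. ∎

Rounding the values to a grid gives $(m/\varepsilon)^{O(m)}$ policies. Theorem 1 says that, for constant $D$ and $\varepsilon$, the exponent drops to $O(\sqrt m)$. For relative error and constant $\gamma$, it drops to $O(m^{2/3})$.

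### 4.4 Discussion

The two parts of Theorem 1 address different regimes. Part (a) is informative when the hypervolume exceeds $\varepsilon$, as with guardrail metrics that are close to one. Part (b) remains informative when the hypervolume is exponentially small in $m$.

The proof uses only that $V(\pi)$ is the mean of a fixed $[0,1]^m$-valued function under a distribution within KL divergence $D$ of a fixed reference. Therefore, it applies to finite Markov decision processes, with normalized occupancy measures as the distributions. It also applies to any estimator that is a convex combination of the $n \ge 3$ logged reward vectors, such as self-normalized IPS. There $D = \log n$ is always valid, whatever the policy class and the logging policy.

Lemma 5 also describes individual problems. For a finite class with hypervolume $W>0$, let $K(\varepsilon)$ be the fewest policies that recover $(1-\varepsilon)W$. Let $R(\varepsilon)$ be the least $R$ such that the boxes of volume at least $W/R$ jointly recover $(1-\varepsilon)W$. For $\varepsilon<1/3$,

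$$K(\varepsilon) \ge \varepsilon R(2\varepsilon), \qquad K(3\varepsilon) \le \big\lceil (4R(\varepsilon)^2/\varepsilon)^{2.5\log(m/\varepsilon)} \big\rceil.$$

The first bound holds because $K$ boxes of volume below $\varepsilon W/K$ contribute at most $\varepsilon W$. The second is Lemma 5. Thus counting volume predicts the number of policies, up to a logarithmic factor in the exponent and constant factors in $\varepsilon$.

## 5 Pessimistic Optimization

Now $V$ is unknown and $\Pi$ may contain poorly covered policies. The guarantees below hold simultaneously for all covered subclasses, which the algorithms do not need to know. We first transfer Lemma 3 to the pessimistic estimate.

**Lemma 6.** Suppose that (1) holds. Let $\Pi' \subseteq \Pi$ be $D$-covered and $\varepsilon \in (0,1/2]$. Then, for $w = C(k+\log(1/\varepsilon)) \ge 1$,

$$\mathrm{vol}(\{\pi \in \Pi : b_L(\pi) \ge e^{-w}\},L) \ge \mathrm{vol}(\Pi',V) - \varepsilon - 4\Delta(\Pi').$$

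### 5.1 A Set of Policies

**Theorem 2.** Suppose that (1) holds and $L$ has a compact range. Let $\Pi' \subseteq \Pi$ be $D$-covered and $\varepsilon \in (0,1/2]$.

(a) Run `RandomTargets` with $f = L$ and $K \ge (m/\varepsilon)^{C(k+\log(1/\varepsilon))}$. In expectation over the targets,

$$\mathbb E\,\mathrm{vol}(\hat S,V) \ge \mathrm{vol}(\Pi',V) - 3\varepsilon - 4\Delta(\Pi').$$

(b) Suppose that all values in $\Pi'$ are at least $\gamma$, $D \le \gamma m$, and $K \ge (m/\varepsilon)^{C(k_\gamma+\log(1/\varepsilon))}$. If $\hat S$ maximizes $\mathrm{vol}(\cdot,L)$ over sets of at most $K$ policies, then

$$\mathrm{vol}(\hat S,V) \ge \big(1-\varepsilon-2\Delta(\Pi')/\gamma\big)\,\mathrm{vol}(\Pi',V).$$

*Proof.* Since $V \ge L$, it suffices to bound $\mathrm{vol}(\hat S,L)$. Part (a) follows from Lemma 5 with $\tau = e^{-w}$ and Lemma 6.

For (b), let $S \subseteq \Pi'$ be given by Theorem 1(b) and let $\bar c_i = \sup_{\Pi'} c_i$. On $\Pi'$, we have $L_i \ge \max\{0,1-2\bar c_i/\gamma\}V_i$. Scaling the coordinates gives $\mathrm{vol}(S,L) \ge (1-2\Delta(\Pi')/\gamma)\,\mathrm{vol}(S,V)$, and $\hat S$ is at least as good as $S$ under $L$. ∎

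As an example, take the widths (2), any $M \ge e$, and $\Pi' = \{\pi : M_\pi \le M\sqrt n\}$. Then $D = \log M$, and part (a) competes with the whole of $\Pi'$ up to

$$3\varepsilon + 4mM\sqrt{\log(2m|\Pi|/\delta)/(2n)}.$$

`RandomTargets` never computes a hypervolume. For the mixtures in Section 3, each response maximizes the concave function $\sum_i \log L_i$ under linear constraints.

### 5.2 Revising a Single Policy

The sets in Theorem 2 are subexponential in $m$ for constant $D$ and $\varepsilon$, but still large. With interaction, the same exponent becomes a sublinear cost.

The designer has hidden requirements $y$, uniform on $[0,1]^m$ and independent of the log. In each round, we show a policy $\pi$ and its estimate $L(\pi)$. The designer *discloses* $(i,y_i)$ for every $i$ with $y_i>L_i(\pi)$, and *accepts* if there is no such $i$.

**Algorithm `Revise`.** Start with $u_0 = (1/m,\dots,1/m)$. In round $\ell \ge 1$:

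1. Let $X_\ell$ be the set of $u \in [0,\infty)^m$ for which some $\pi \in \Pi$ has $L_i(\pi) \ge e^{-u_i}$ for all $i$ and $L_i(\pi) \ge y_i$ for all disclosed $i$. Stop if $X_\ell$ is empty.
2. Let $u_\ell$ minimize $\sum_i \big(u_i\log(u_i/u_{\ell-1,i}) - u_i\big)$ over $X_\ell$.
3. Show a policy $\pi_\ell$ that witnesses $u_\ell \in X_\ell$. Stop if it is accepted.

Step 2 is the entropic update from online covering (Alon et al., 2009; Buchbinder et al., 2014). Under the assumptions below, it is a convex program in $(u,\pi)$.

**Theorem 3.** Let $\Pi$ be compact and convex, let each $\hat V_i-c_i$ be continuous and concave, and suppose that (1) holds. Let $\Pi' \subseteq \Pi$ be $D$-covered and $\varepsilon \in (0,1/2]$. With probability at least $\mathrm{vol}(\Pi',V)-2\varepsilon-4\Delta(\Pi')$ over $y$, `Revise` ends with an accepted policy that satisfies $V(\pi) \ge y$, after at most

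$$C\big(k+\log(1/\varepsilon)\big)\log(2m)$$

disclosures.

*Proof.* Write $|u| = \sum_i u_i$. Each $X_\ell$ is closed, convex, and closed upward. Raising a coordinate toward $u_{\ell-1,i}$ lowers the objective in Step 2, so $u_\ell \ge u_{\ell-1}$. Every rejection discloses a new requirement, so there are at most $m+1$ rounds.

*Growth of $u_\ell$.* By Lemma 6, with probability at least $\mathrm{vol}(\Pi',V)-\varepsilon-4\Delta(\Pi')$, some $\pi_*$ has $L(\pi_*) \ge y$ and $b_L(\pi_*) \ge e^{-w}$. On this event, the vector $u_* = -\log L(\pi_*)$ lies in every $X_\ell$ and $|u_*| \le w$. Hence the algorithm ends with an accepted policy, which has $V \ge L \ge y$. First-order optimality of $u_\ell$ gives

$$\sum_i u_{*,i}\log\frac{u_{\ell,i}}{u_{\ell-1,i}} \ge \sum_i u_{\ell,i}\log\frac{u_{\ell,i}}{u_{\ell-1,i}} \ge |u_\ell|-|u_{\ell-1}|.$$

Summing over the rounds and using $\log x \le x-1$,

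$$|u_\ell|-1 \le w\log(m|u_\ell|) \le w\log(2mw)+|u_\ell|/2-w.$$

Thus $|u_\ell| \le 2w\log(2mw)$.

*Number of disclosures.* Here we do not condition on the above event. The variables $Z_i = -\log y_i$ are independent standard exponentials. Let $\zeta_0 = 0$ and

$$\zeta_{\ell,i} = \max_{j \le \ell}\,\big(-\log L_i(\pi_j)\big) \le u_{\ell,i}.$$

After round $\ell$, the disclosed set is $I_\ell = \{i : Z_i<\zeta_{\ell,i}\}$. Given the earlier rounds, $\zeta_\ell$ is determined, and the excesses $Z_i-\zeta_{\ell-1,i}$ for $i \notin I_{\ell-1}$ are independent standard exponentials. So each such $i$ is disclosed independently, with probability at most $\zeta_{\ell,i}-\zeta_{\ell-1,i}$.

It follows that $2^{|I_\ell|}e^{-|\zeta_\ell|}$ is a supermartingale that starts at one. By Markov's inequality, with probability at least $1-\varepsilon$, the last round satisfies

$$|I_\ell|\log 2 \le |u_\ell|+\log(1/\varepsilon).$$

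If $w \le m$, the two bounds prove the claim. Otherwise, it follows from $|I_\ell| \le m$. ∎

Theorem 3 says that all $m$ requirements are met without slack, although most are never stated when $D\log^2 m \ll m$. For $\Pi' = \Pi$, no procedure can succeed with probability above $\mathrm{vol}(\Pi,V)$.

## 6 Lower Bounds

We take a hard problem with $d$ objectives and simulate it by a covered problem with $m$ objectives. In the next lemma, the hypervolume of a set of vectors is the volume of the union of their boxes.

**Lemma 7.** Let $d$ be at least a large absolute constant and $\varepsilon \in (0,1/8]$. There are a set $T = \{u \in [1/2,1]^d : \sum_j u_j \le \sigma\}$, for some $\sigma$, and a set $H \subseteq [0,1]^d$ of volume at least $2\varepsilon$ such that:

(i) Each $y \in H$ is dominated by a point of $T$ and has at least $d/2$ entries above $1/2$.

(ii) If $y \in H$, $u \in T$, and $y \le u$, then $\sum_{j : y_j>1/2}(u_j-y_j) \le 16\varepsilon\sqrt d$.

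(iii) Any $S \subseteq T$ with $\mathrm{vol}(S) \ge \mathrm{vol}(T)-\varepsilon$ has $|S| \ge (d/\varepsilon)^{d/9}$.

**Theorem 4.** There are absolute constants $c_0>0$ and $m_0$ such that the following holds for $m \ge m_0$ and $\varepsilon \in (0,1/8]$. Each problem below has a compact convex class and uniform logging over at most $e^D$ actions, and is therefore $D$-covered.

(a) For $1 \le D \le m$, there is a problem where $\mathrm{vol}(S,V) \ge \mathrm{vol}(\Pi,V)-\varepsilon$ implies $|S| \ge (m/\varepsilon)^{c_0k}$ for all $S \subseteq \Pi$.

(b) For $\gamma \le 1/2$ and $1 \le D \le \gamma m/2$, there is a problem with all values at least $\gamma$ where $\mathrm{vol}(S,V) \ge (1-\varepsilon)\,\mathrm{vol}(\Pi,V)$ implies $|S| \ge (m/\varepsilon)^{c_0k_\gamma}$ for all $S \subseteq \Pi$.

(c) Take the problem in (a) with $\varepsilon = 1/8$ and known $L = V$. Any procedure in the model of Section 5.2 reaches acceptance within $c_0k$ disclosures with probability at most $\mathrm{vol}(\Pi,V)-1/5$.

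*Proof.* We use $d$ groups of $g$ identical objectives and set the other $m-dg$ objectives to one. For uniform $y \in [0,1]^m$, let $\tilde y_j$ be the $g$-th power of the largest entry in group $j$. Then $\tilde y$ is uniform on $[0,1]^d$. A policy with group values $v_j$ dominates $y$ exactly when $\tilde y_j \le v_j^g$ for all $j$. So the hypervolume equals that of the $d$-dimensional vectors $(v_j^g)_j$. Let $h = \lfloor D \rfloor$.

**(a)** Take $\mathcal A = \{0,1\}^h$, $n = \lfloor\sqrt{m/h}\rfloor$ distinct contexts, and $g = n$. The groups are the pairs $(t,j) \in [n]\times[h]$. Thus $d = nh \ge k/3$ and $dg \le m$.

Group $(t,j)$ has reward $a_j$ in context $x_t$ and reward one elsewhere. The group values can be chosen independently in $[1-1/n,1]$. Since $(1-1/n)^n<1/2$, the vector of their $g$-th powers can take any value in $[1/2,1]^d$.

Let $\Pi$ contain the policies for which this vector is in $T$. This class is compact and convex, because the values are affine in the policy. The claim follows from Lemma 7(iii), as $d \ge m^{1/4}$ for large $m$.

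**(b)** Let

$$B = \Big\lfloor \frac{1}{2\gamma} \Big\rfloor, \qquad p = \Big\lfloor \Big(\frac{m}{3Bh}\Big)^{2/3} \Big\rfloor \ge 1, \qquad g = \lceil 2\sqrt p\,\rceil.$$

The contexts are all pairs $(t,\xi) \in [B]\times\{\pm1\}^p$, and $\mathcal A = \{\pm1\}^h$. The groups are the triples $(t,j,l) \in [B]\times[h]\times[p]$. Thus $dg \le 3Bhp^{3/2} \le m$. Since $Bh \ge D/(8\gamma)$, we also have $d = Bhp \ge k_\gamma/9$.

Group $(t,j,l)$ has reward $(1+a_j\xi_l)/2$ in the contexts $(t,\xi)$ and zero elsewhere. Fix $(t,j)$ and let $\bar a(\xi) \in [-1,1]$ be the mean of $a_j$ in context $(t,\xi)$. The values of the $p$ corresponding groups are $(1+z_l)/(2B)$, where $z = \mathbb E_\xi[\bar a(\xi)\xi]$. These vectors can be chosen independently for different $(t,j)$.

The attainable $z$ form a compact convex set with support function

$$\mathbb E|\langle\theta,\xi\rangle| \ge \frac{(\mathbb E\langle\theta,\xi\rangle^2)^{3/2}}{(\mathbb E\langle\theta,\xi\rangle^4)^{1/2}} \ge \frac{\|\theta\|_2}{\sqrt3}.$$

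This set contains the ball of radius $1/2$, and hence the cube $[0,1/(2\sqrt p)]^p$. Since $(1+1/(2\sqrt p))^g \ge 2$, the vector $u$ with entries $(1+z_l)^g/2$ can take any value in $[1/2,1]^d$.

Let $\Pi$ contain the policies with $u \in T$. This class is compact and convex, and its values are at least $1/(2B) \ge \gamma$. The $g$-th powers of the group values equal $2(2B)^{-g}u$, so all hypervolumes are a fixed multiple of those in $T$. As $\mathrm{vol}(T) \le 1$, relative error $\varepsilon$ implies additive error at most $\varepsilon$ in $T$. Now apply Lemma 7(iii).

**(c)** Fix the randomness of the procedure. Suppose that $\tilde y \in H$ and a policy is accepted within $d/4$ disclosures. Let $u \in T$ be its vector and let $I$ be the set of groups with a disclosure. The run can be replayed from $I$ and the requirements in those groups, so $u$ is a function of them.

By Lemma 7(i) and (ii), there is a set $J$ of $l = \lceil d/4 \rceil$ groups, disjoint from $I$, on which the differences $u_j-\tilde y_j$ are nonnegative and sum to at most $2\sqrt d$. For fixed $I$ and $J$, independence bounds the probability of this by $(2\sqrt d)^l/l!$. A union bound over at most $4^d$ pairs gives $(2048e/\sqrt d)^l \le 1/20$ for large $d$.

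The set $H$ is dominated by $T$ and has volume at least $1/4$. So the success probability is at most $\mathrm{vol}(\Pi,V)-1/4+1/20$. ∎

Theorems 1 and 4 match up to a constant in the exponent when $\log(1/\varepsilon)$ is at most $k$ in part (a), or $k_\gamma$ in part (b). Setting $D = m$ shows that the reduction is due to coverage. Without it, $(m/\varepsilon)^{\Omega(m)}$ policies and $\Omega(m)$ disclosures can be necessary.

## 7 Related Work

The closest work is Alizadeh et al. (2024), from which we take the model and per-objective pessimism. They bound the loss relative to the best $K$ policies. We determine the worst-case $K$ needed to compete with all covered policies.

Grid approximations of Pareto fronts have size exponential in $m$ (Papadimitriou and Yannakakis, 2000). For hypervolume and fixed $m$, Zhang (2024) proves an $O(K^{-1/(m+1)})$ error bound for random scalarizations and an $\Omega(K^{-1/(m-1)})$ lower bound. Those rates concern $\varepsilon \to 0$. We show that coverage gives a smaller exponent down to $\varepsilon = e^{-k}$. For linear preferences, Kim et al. (2026) construct compact policy portfolios and Wang (2026) studies sample complexity with many objectives.

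Describing a mixture by a few samples is Maurey's empirical method (Pisier, 1981; Althöfer, 1994). Approximating every value within $\eta$ in this way takes at least order $1/\eta^2$ samples. A direct application to hypervolume needs $\eta \approx \varepsilon/m$ and does not improve on the grid. Lemma 1 combines sampling with the standard change of measure from PAC-Bayes analysis, and the kernels in Lemma 2 remove the need for uniform accuracy.

Lemma 5 is modeled on DNF sparsification (Gopalan et al., 2013; Lovett et al., 2020). From Lovett et al. we take the idea of ordering the terms and bounding a fractional power sum of their hit probabilities. Their terms involve few Boolean variables, whereas a box can constrain all $m$ coordinates. We replace their random restrictions by Lemma 4, an analog of a classical comparison inequality for monotone events (Grimmett, 1999, Chapter 2). The subproblems in `RandomTargets` are a variant of the $\varepsilon$-constraint method (Haimes et al., 1971).

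Wang et al. (2022) learn a scalarization by interacting with a designer, and Bei et al. (2015) solve linear programs from reported violations. The bound on $|u_\ell|$ in Theorem 3 is the usual online covering argument. What we add is that coverage makes the comparator small.

## 8 Conclusions

For hypervolume recovery with many objectives and $\varepsilon \ge e^{-\sqrt{mD}}$, a $D$-covered problem is, in the worst case, as hard as an unrestricted problem with $\Theta(\sqrt{mD})$ objectives. The same quantity governs how many independent uniform requirements a designer must disclose.

Our constants are large, so the results describe scaling in $m$ and give no improvement for a handful of objectives. Three questions remain open: the exact exponent for $\varepsilon<e^{-k}$, the $\log m$ gap in the number of disclosures, and a relative-error version of Theorem 3.

## References

- S. Alizadeh, A. Bhargava, K. Gopalswamy, L. Jain, B. Kveton, and G. Liu. Pessimistic off-policy multi-objective optimization. *AISTATS*, 2024. arXiv:2310.18617.
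- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.
- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.
- X. Bei, N. Chen, and S. Zhang. Solving linear programming with constraints unknown. *ICALP*, 2015. arXiv:1304.1247.
- N. Buchbinder, S. Chen, and J. Naor. Competitive analysis via regularization. *SODA*, 2014.
- P. Gopalan, R. Meka, and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 2013.
- G. Grimmett. *Percolation*, 2nd edition. Springer, 1999.
- Y. Haimes, L. Lasdon, and D. Wismer. On a bicriterion formulation of the problems of integrated system identification and system optimization. *IEEE Transactions on Systems, Man, and Cybernetics*, 1971.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
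- C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.
- S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. *STOC*, 2020. arXiv:1909.10658.
- C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- N. Wang, H. Wang, M. Karimzadehgan, B. Kveton, and C. Boutilier. IMO³: Interactive multi-objective off-policy optimization. *IJCAI*, 2022.
- Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
- Q. Zhang. Optimal scalarizations for sublinear hypervolume regret. *NeurIPS*, 2024. arXiv:2307.03288.

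## A Omitted Proofs

### Proof of Lemma 1

Let $\nu_\pi(t,a) = \pi(a \mid x_t)/n$. The mean of $r(x_t,a)$ under $\nu_\pi$ is $V(\pi)$, and $\mathrm{KL}(\nu_\pi\|\nu_{\pi_0}) \le D$. For $s$ pairs $(t,a)$, let $\bar r$ be the average of their reward vectors. Let $g$ be a kernel for $F$ and define

$$G(y) = \mathbb E_{\nu_{\pi_0}^{\otimes s}} \prod_{i=1}^m g(y_i,\bar r_i).$$

By Fubini's theorem, $\int_{[0,1]^m} G \le 1$. Suppose that $0<y \le V(\pi)$. Changing the measure to $\nu_\pi^{\otimes s}$ and applying Jensen's inequality,

$$\log G(y) \ge \sum_i \mathbb E_{\nu_\pi^{\otimes s}}\log g(y_i,\bar r_i) - sD \ge -\sum_i \log F(V_i(\pi)) - sD.$$

The last step holds because $\bar r_i$ is an $s$-average with mean $V_i(\pi)$. No independence across the objectives is used. Markov's inequality for $G$ proves the claim. ∎

### Proof of Lemma 2

**Tails.** Let $\phi(v) = \arcsin\sqrt v$. By Jensen's inequality, the Bernoulli KL divergence satisfies

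$$\mathrm{kl}(u\|v) \ge -2\log\big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\big) = -2\log\cos(\phi(u)-\phi(v)) \ge (\phi(u)-\phi(v))^2.$$

Let $\bar V$ be an $s$-average with mean $v$. Hoeffding (1963, Theorem 1) shows that $\mathbb P(\bar V \ge u) \le e^{-s\,\mathrm{kl}(u\|v)}$ for $u \ge v$, and likewise for the lower tail. Hence $\xi = \sqrt s(\phi(v)-\phi(\bar V))$ satisfies $\mathbb P(\pm\xi \ge t) \le e^{-t^2}$ for $t \ge 0$. Integrating the tails,

$$\mathbb E e^{2\xi} \le 1+2e\sqrt\pi<11, \qquad \mathbb E e^\xi \ge e^{\mathbb E\xi} \ge e^{-\sqrt\pi/2}>0.4.$$

**The function $F_1$.** Define

$$\psi(x) = \exp\big((30e^x-e^{2x})/225\big).$$

For every $x \le 0$,

$$\mathbb E\log\psi(x+\xi) = \frac{e^x}{225}\big(30\,\mathbb E e^\xi - e^x\,\mathbb E e^{2\xi}\big) \ge 0. \tag{3}$$

The function $\chi(x) = \psi(x)-\mathbf 1\{x \le 0\}$ is nonnegative, bounded, and decays at least exponentially in both directions. So $C_1 = 2\int_{\mathbb R}(1+|x|)\chi(x)\,dx$ is finite.

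Substitute $x = \sqrt s(\phi(y)-\phi(u))$. Then

$$\frac{dy}{dx} = \frac{\sin(2\phi(u)+2x/\sqrt s)}{\sqrt s} \le 2\sqrt{\frac{u(1-u)}{s}}+\frac{2|x|}{s}.$$

The indicator in $\psi = \mathbf 1\{x \le 0\}+\chi$ integrates to $u$ over $y$. Therefore,

$$\int_0^1 \psi\big(\sqrt s(\phi(y)-\phi(u))\big)\,dy \le F_1(u),$$

and $g_1(y,u) = \psi(\sqrt s(\phi(y)-\phi(u)))/F_1(u)$ is a kernel. For $y \le v$, apply (3) with $x = \sqrt s(\phi(y)-\phi(v))$. Since $\log F_1$ is concave,

$$\mathbb E\log g_1(y,\bar V) \ge -\mathbb E\log F_1(\bar V) \ge -\log F_1(v).$$

**The function $F_2$.** Let $C_2 = C_1+C_1^2/2$. By the AM–GM inequality,

$$-\log F_1(v) \ge 1-F_1(v) \ge \frac{1-v}{2}-\frac{C_2}{s}. \tag{4}$$

To handle small $v$, define a kernel by $g_2(y,u) = 1/(2\sqrt y)$ for $u \le 1/2$ and $g_2(y,u) = 1$ otherwise. By Markov's inequality, $q = \mathbb P(\bar V \le 1/2)$ satisfies $1-2v \le q \le 2(1-v)$. For $y \le v$, using $v\log(1/v) \le 1-v$,

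$$\mathbb E\log g_2(y,\bar V) \ge \frac q2\log\frac1v - q\log2 \ge \frac12\log\frac1v-\frac52(1-v). \tag{5}$$

By Hölder's inequality, $g = g_1^{5/6}g_2^{1/6}$ is a kernel. When (4) and (5) are added with weights $5/6$ and $1/6$, the terms in $1-v$ cancel. Thus $\mathbb E\log g(y,\bar V) \ge \frac1{12}\log(1/v)-C_2/s$. ∎

### Proof of Lemma 4

Let $\theta = 1-\kappa \in (0,1)$. We start with one coordinate. The ratio $\log(1+x)/(-\log(1-x))$ decreases on $(0,1)$, because its numerator is concave, its denominator is convex, and both vanish at zero. It equals $\kappa$ at $x = \rho$. So $1-x^2 \ge (1-x)^\theta$ for $0 \le x \le \rho$. Taking $x = \rho^j$ gives

$$P_{\rho^2}(N<j) \ge P_\rho(N<j)^\theta, \qquad j \in \{1,2,\dots,\infty\}.$$

Let $\varphi \ge 0$ be bounded and nonincreasing. Write $\varphi^\theta = \sum_j \beta_j\mathbf 1\{N<j\}$ with $\beta_j \ge 0$. By Minkowski's inequality in $L^{1/\theta}(P_\rho)$,

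$$(\mathbb E_\rho\varphi)^\theta \le \sum_j \beta_jP_\rho(N<j)^\theta \le \mathbb E_{\rho^2}\varphi^\theta.$$

Averaging over one coordinate preserves monotonicity in the others. Applying this inequality to one coordinate at a time extends it to bounded nonincreasing $\varphi \ge 0$ on $\mathbb Z_{\ge0}^m$. Take $\varphi = \mathbf 1_E$. ∎

### Proof of Lemma 5

A target $z$ can be coupled with a uniform $y$ so that $y \le z \le y/\rho$. Also $\rho^m \ge 1-\varepsilon$. Thus, for every $S \subseteq \Pi$,

$$(1-\varepsilon)\,\mathrm{vol}(S,f) \le P_\rho\big(\exists \pi \in S : f(\pi) \ge z\big) \le \mathrm{vol}(S,f). \tag{6}$$

Only countably many policies are responses. For each of them, let $E_\pi$ be the set of $N$ with response $\pi$ and let $p_\pi = P_\rho(E_\pi)$. Let $\bar p = \sum_\pi p_\pi \le W$.

The condition $f(\pi) \ge z$ has the form $N \ge N^\pi$ for an integer vector $N^\pi$. Its probability $v_\pi$ under $P_\rho$ is at least $b_f(\pi)/2$ by (6). Its probability under $P_{\rho^2}$ is $v_\pi^2$.

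The shifted set $E_\pi-N^\pi$ is closed downward in $\mathbb Z_{\ge0}^m$, because lowering $N$ cannot make a higher-ranked policy feasible. By the memorylessness of geometric variables and Lemma 4,

$$P_{\rho^2}(E_\pi) \ge v_\pi^2\,(p_\pi/v_\pi)^{1-\kappa}.$$

The union $U$ of the disjoint sets $E_\pi$ is closed upward. The entry-wise minimum of two independent draws from $P_\rho$ has law $P_{\rho^2}$, and it lies in $U$ only if both draws do. Hence $P_{\rho^2}(U) \le \bar p^2$, which gives

$$\sum_\pi v_\pi^{1+\kappa}p_\pi^{1-\kappa} \le \bar p^2. \tag{7}$$

If a policy in $\Pi_{\ge\tau}$ meets the target, the response is in $\Pi_{\ge\tau}$, because we rank by $b_f$. A response $\pi$ is missing from $\hat S$ with probability

$$(1-p_\pi)^K \le \min\{1,(Kp_\pi)^{-1}\} \le (Kp_\pi)^{-\kappa}.$$

Therefore, by (6) and (7),

$$(1-\varepsilon)\,\mathrm{vol}(\Pi_{\ge\tau},f)-\mathbb E\,\mathrm{vol}(\hat S,f) \le K^{-\kappa}\sum_{\pi \in \Pi_{\ge\tau}}p_\pi^{1-\kappa} \le K^{-\kappa}(2/\tau)^{1+\kappa}\bar p^2.$$

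This is at most $4\tau^{-2}K^{-\kappa}$.

For conditioned targets, $\pi$ is missing with probability at most $(Kp_\pi/\bar p)^{-\kappa}$. The bound becomes $K^{-\kappa}\bar p\,(2\bar p/\tau)^{1+\kappa}$, which is at most $4W(W/\tau)^2K^{-\kappa}$ when $\tau \le W$. ∎

### Proof of Lemma 6

Let $\bar c_i = \sup_{\Pi'}c_i$ and $\Delta = \sum_i\bar c_i$. We may assume that $\Delta \le 1/4$. Take $\tau = (\varepsilon e^{-Ck})^{12}$.

Let $U$ be the set of $y$ such that $4\bar c \le y \le V(\pi)$ for some $\pi \in \Pi'$ with $b_V(\pi) \ge \tau$. By Lemma 3(a) and a union bound over the coordinates, its volume is at least $\mathrm{vol}(\Pi',V)-\varepsilon-4\Delta$.

Fix such $y$ and $\pi$, and omit the argument $\pi$. Then $2\bar c_i/V_i \le 1/2$. If $V_i \le 1/2$, we get $L_i \ge V_i/2 \ge V_i^2$. If $V_i>1/2$, the inequality $1-x \ge e^{-2x}$ on $[0,1/2]$ gives $L_i \ge V_ie^{-8\bar c_i}$. So

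$$b_L(\pi) \ge \tau^2e^{-8\Delta} \ge \tau^2e^{-2} \ge e^{-w}.$$

Moreover, $0 \le y-2\bar c \le L(\pi)$. Thus the translate $U-2\bar c$ is dominated under $L$ by policies with $b_L \ge e^{-w}$. ∎

### Proof of Lemma 7

For uniform $y \in [0,1]^d$, let $Q(y) = \sum_j\max\{y_j,1/2\}$. Its variance is at most $d/16$. By Chebyshev's inequality, $Q$ lies in a fixed interval of length $\sqrt d$ with probability at least $3/4$. With probability at least $1/2$, at least $d/2$ entries of $y$ exceed $1/2$. So both events hold with probability at least $1/4$.

Split the interval into $\lfloor 1/(8\varepsilon) \rfloor$ equal pieces, each of length at most $\lambda = 16\varepsilon\sqrt d$. For some piece, the set $H$ where both events hold and $Q$ lies in that piece has volume at least $2\varepsilon$. Let $\sigma$ be the right endpoint of the piece.

For $y \in H$, the vector with entries $\max\{y_j,1/2\}$ lies in $T$, which proves (i). If $y \le u \in T$, the differences $u_j-\max\{y_j,1/2\}$ are nonnegative and sum to at most $\sigma-Q(y) \le \lambda$, which proves (ii).

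For (iii), fix $u \in T$ and let $l = \lceil d/2 \rceil$. Each $y \in H$ below $u$ has $l$ coordinates on which the differences $u_j-y_j$ are nonnegative and sum to at most $\lambda$. The volume of such points is at most

$$2^d\,\frac{\lambda^l}{l!} \le \Big(\frac{128e\,\varepsilon}{\sqrt d}\Big)^l \le (\varepsilon/d)^{d/8}$$

for large $d$. A set $S$ as in (iii) must dominate a part of $H$ of volume at least $\varepsilon$. Hence $|S| \ge \varepsilon(d/\varepsilon)^{d/8} \ge (d/\varepsilon)^{d/9}$. ∎
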